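# Exact duality without constraint qualifications for vector optimization problems with composed convex functions: a characterization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the convex vector optimization problems that can be assembled by affine maps from a fixed finite or countable collection of closed convex sets, such as the epigraphs of the functions in a composed objective. We determine the collections for which weak efficiency is described, without constraint qualification, by a closed system in finitely many multipliers. This happens if and only if a value function attached to each single set is piecewise continuous. In that case every problem has a vector dual of polynomial size, built from one closed convex cone for each set, and strong duality holds at every weakly efficient solution. The condition is also equivalent to the existence of a common convergence rate, with constants depending on the instance, for recovering optimal values of box-constrained problems from inexact data. It holds for sets definable in an o-minimal structure. For a closed proper convex function of one variable it holds exactly when the slopes of its affine pieces form a scattered set.

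**MSC:** 90C29, 90C46, 49N15, 90C31

**Keywords:** multiobjective optimization • composed convex functions • conjugate duality • weak efficiency • constraint qualifications

## 1. Introduction

Conjugate duality turns the optimality of a point into a finite system of relations between the data and some multipliers. Boţ, Hodrea and Wanka [4] obtained such a system for the weakly efficient solutions of vector problems with composed convex objectives, together with a vector dual written in terms of the conjugates of the individual functions. Their necessity and strong duality statements require a constraint qualification. This also keeps general efficient solutions out of reach, since the scalar problem that tests efficiency is never strictly feasible at an efficient point.

There are three established ways of doing without a qualification. Sequential conditions [3, 9, 18] are generally valid, but their multipliers are infinite sequences. Directions of constancy [1] and facial reduction [2] use finitely many vectors, which range over sets that are usually not closed. This applies to the extended duals of Pataki [13] for nice cones and of Liu and Pataki [12] for all closed convex cones. Finally, finite-dimensional exact duals over closed cones have been found for special classes: by Ramana [15] for semidefinite programs, by Pólik and Terlaky [14] for symmetric cones, and by Hu [8] for second-order cone programs, using Lorentz cones only.

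We ask for which convex functions and sets a theory of the third kind exists at all. Fix a finite or countable collection of closed convex sets, called blocks, and consider all problems obtained from them by affine substitutions. We call a block *piecewise stable* if the minimum of a linear function over its affine sections, truncated by a unit cube, is continuous on each of countably many closed sets that cover the data space. The main result, Theorem 3.5, shows that the following statements are equivalent.

- Every block is piecewise stable.
- Weak efficiency is characterized by some closed system in finitely many multipliers, of any size and not necessarily convex.
- The same holds for efficiency, even if only problems satisfying Slater's condition are admitted.
- One specific vector dual of polynomial size, whose scalar part is a linear program over closed convex cones, has strong duality at every weakly efficient solution.
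- For box-constrained scalar problems, the ordinary dual with bounded multipliers converges at a rate common to all instances, up to constant factors.
- Some method, with no regularity imposed on it, recovers these optimal values from inexact data at a common rate.

Thus the existence of any finite optimality test implies the existence of a convex one of polynomial size, and the question is decided for each block separately. The new dual cones are described by inequalities for the conjugates that occur in [4]. There are infinitely many such inequalities, and we make no claim about the cost of solving the dual.

The proof uses several known ideas. The multipliers come from facial reduction [2, 12]. Composing residual estimates along a facial reduction chain is the method behind the error bounds in [11, 17]. The link between piecewise continuity and convergence at a common rate belongs to real analysis, see [6]. That the exposed points of a planar convex body can fail to form an $F_\sigma$ set is an old observation, see [5]. Our contribution is the equivalence above and the construction of the dual.

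Section 2 collects the tools. Section 3 introduces the problems, derives the optimality conditions and the vector dual, and proves the characterization. Section 4 treats definable, analytic and planar blocks.

## 2. Preliminary notions and results

All spaces are Euclidean, and $Q$ denotes the cube $[-1,1]^n$ of the space under consideration. We write $\operatorname{ri}C$ for the relative interior of $C$, $f^*$ for the conjugate of $f$, and $\sigma_C$ for the support function of $C$. An affine function on $\mathbb R^d$ is identified with its $d+1$ coefficients.

A set is *σ-compact* if it is a countable union of compact sets or, equivalently here, of closed sets. This class contains the open sets. It is preserved by countable unions, finite intersections, continuous images, and preimages under continuous maps with σ-compact domain.

**Definition 2.1.** A set $S\subseteq\mathbb R^p$ has a *finite test* if, for some $q$ and some closed set $T\subseteq\mathbb R^p\times\mathbb R^q$,
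$$S=\{s:\ (s,\mu)\in T\text{ for some }\mu\in\mathbb R^q\}.$$

This covers every finite system of continuous equations and of inequalities $\psi\le0$ with $\psi$ lower semicontinuous.

**Lemma 2.1.** *A set has a finite test if and only if it is σ-compact.*

**Proof.** A closed set is σ-compact, and so is its projection. If $S=\bigcup_jS_j$ with $S_j$ compact, take $T=\bigcup_jS_j\times\{j\}$. □

**Definition 2.2.** A real function on a closed set is *piecewise continuous* if its domain is a countable union of closed sets, to each of which it has a continuous restriction.

Fix $n$ and a nonempty closed convex set $B\subseteq\mathbb R^p$. For $\theta=(A,b,c)$ consider the *box problem*
$$v(\theta)=\min\{c^Tx:\ x\in Q,\ Ax+b\in B\}.\tag{1}$$
The set $\Theta$ of data for which it is feasible is closed. For $t\ge1$ and arbitrary $\theta$ put
$$v_t(\theta)=\min_{x\in Q}\{c^Tx+t\operatorname{dist}(Ax+b,B)\}=\max_{\|u\|\le t}\{b^Tu-\sigma_B(u)-\|c+A^Tu\|_1\}.$$
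The second equality is the minimax theorem. So $v_t$ is the value of the ordinary conjugate dual with multipliers of norm at most $t$. Compactness of $Q$ gives $v_t\uparrow v$ on $\Theta$. Moreover,
$$|v_t(\theta)-v_t(\theta')|\le\kappa t\,\|\theta-\theta'\|\tag{2}$$
with $\kappa$ independent of $t,\theta,\theta'$.

A *rate* is a positive function on $[1,\infty)$ that tends to $0$ at infinity.

**Lemma 2.2.** *Let $S_1,S_2,\dots$ be compact sets of feasible data, possibly belonging to different pairs $(n,B)$, such that $v|_{S_j}$ is continuous. Then there are a rate $\rho$ and constants $\kappa_j$ with $v-v_t\le\kappa_j\rho(t)$ on $S_j$ for all $t\ge1$.*

**Proof.** By Dini's theorem, $\rho_j(t)=\max_{S_j}(v-v_t)$ decreases to $0$. Take
$$\rho(t)=\frac1t+\sum_j2^{-j}\frac{\rho_j(t)}{1+\rho_j(1)}.\qquad\square$$

**Definition 2.3.** A vector is *lex-nonnegative* if it is zero or its first nonzero entry is positive. A tuple of functions is *lex-nonnegative on $C$* if its value at every point of $C$ is so.

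Lex-nonnegative vectors form a convex cone. We need facial reduction in the following form, and include its proof.

**Theorem 2.1 (cf. [2, 12]).** *Let $C\subseteq\mathbb R^d$ be convex, let $\bar x$ minimize $c^Tx$ subject to $Ax+b\in C$, and put $\bar z=A\bar x+b$. For every $N\ge d+1$ there are $u_1,\dots,u_N\in\mathbb R^d$ such that*
$$A^Tu_l=0\quad(l<N),\qquad A^Tu_N=c,$$
*and the tuple $\big(u_l^T(\cdot-\bar z)\big)_{l\le N}$ is lex-nonnegative on $C$.*

**Proof.** Translate so that $\bar x=0$ and $\bar z=0$, and set $C_0=C$.

If the range of $A$ misses $\operatorname{ri}C_{l-1}$, then [16, Theorem 11.2] gives $u_l$ with $A^Tu_l=0$ and $u_l^Tz>0$ on $\operatorname{ri}C_{l-1}$. The set $C_l=C_{l-1}\cap u_l^\perp$ contains $0$ and has smaller dimension than $C_{l-1}$.

After at most $d$ such steps, the range of $A$ meets the relative interior of the current set. By [16, Theorem 23.9], applied to its indicator function, there is then a vector $u$ with $A^Tu=c$ and $u^Tz\ge0$ on that set. Append $u$, and add zero vectors at the beginning to reach length $N$. □

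## 3. The composite multiobjective problem

### 3.1. The general framework

The problem of [4] is
$$(P)\qquad\operatorname*{v-min}_{x\in X,\ g(x)\leqq_K0}\ \big(f_1(F_1(x)),\dots,f_k(F_k(x))\big)^T.$$
Here $X$ is convex, $g$ is $K$-convex, $F_i$ is $K_i$-convex, and $f_i$ is proper, convex and $K_i$-increasing. The objectives are finite on the feasible set. We assume in addition that $X$ and the cones are closed and that the $f_i$ are lower semicontinuous.

Write $\operatorname{epi}_KF=\{(x,w):w-F(x)\in K\}$. For a $K$-convex map $F$ this set is closed and convex, being defined by the inequalities $\beta^TF(x)\le\beta^Tw$, $\beta\in K^*$. As in [4], we introduce intermediate variables and consider the minimization of $s\in\mathbb R^k$ subject to
$$x\in X,\quad(x,0)\in\operatorname{epi}_Kg,\quad(x,w_i)\in\operatorname{epi}_{K_i}F_i,\quad(w_i,s_i)\in\operatorname{epi}f_i.\tag{3}$$
By monotonicity of the $f_i$, a point $x$ is (weakly) efficient for $(P)$ exactly when its lift $w_i=F_i(x)$, $s_i=f_i(w_i)$ is (weakly) efficient for (3). The support functions of the sets in (3) are the usual conjugates:
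$$\sigma_{\operatorname{epi}f}(\beta,-\lambda)=(\lambda f)^*(\beta)\ \ (\lambda>0),\qquad\sigma_{\operatorname{epi}_KF}(p,-\beta)=(\beta^TF)^*(p)\ \ (\beta\in K^*).\tag{4}$$

We keep the nonlinear ingredients fixed and let the affine data vary.

**Definition 3.1.** Let $\mathcal C$ be a finite or countable collection of nonempty closed convex sets, the *blocks*, with $\mathbb R_+\in\mathcal C$. A *$\mathcal C$-problem* is
$$(P_{\mathcal C})\qquad\operatorname*{v-min}_{x\in\mathbb R^n}\ Lx\quad\text{subject to}\quad A_jx+b_j\in C_j,\quad j=1,\dots,m,$$
where $L\in\mathbb R^{k\times n}$ and $C_j\in\mathcal C$, repetitions being allowed. Its *shape* is $(n,k,C_1,\dots,C_m)$, and its *data* are $L$ and the $A_j,b_j$.

A feasible $\bar x$ is *weakly efficient* if no feasible $x$ is better in all objectives. It is *efficient* if no feasible $x$ satisfies $Lx\le L\bar x$ and $Lx\ne L\bar x$. *Slater's condition* requires an $x$ with $A_jx+b_j\in\operatorname{ri}C_j$ for all $j$. The box problems of a shape with $k=1$ are the problems (1) with $B=C_1\times\dots\times C_m$.

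**Definition 3.2.** A nonempty closed convex set $C\subseteq\mathbb R^d$ is *piecewise stable* if the function
$$v_C(z,M,c)=\min\{c^Th:\ h\in Q,\ z+h\in C,\ Mh=0\}$$
is piecewise continuous on $C\times\mathbb R^{d\times d}\times\mathbb R^d$. We denote its zero set by $O_C$.

By convexity, $(z,M,c)\in O_C$ if and only if $z$ minimizes $c^T(\cdot)$ on $C\cap(z+\ker M)$. Note that $v_C$ is the value of the box problem with constraint $(z+h,Mh,-Mh)\in C\times\mathbb R^{2d}_+$. The half-line is piecewise stable, as one sees by treating $M=0$ and $M\neq0$ separately.

In the next two subsections we use the hypothesis
$$(H)\qquad O_C\text{ is σ-compact for every }C\in\mathcal C.$$
It holds if all blocks are piecewise stable. The converse is part of Theorem 3.5.

### 3.2. Optimality conditions for weak efficiency

A *scale* is a function $\omega:[1,\infty)\to[1,\infty)$ with $\omega(t)\ge t^2$. Its iterates are $\omega^0(t)=t$ and $\omega^{l+1}=\omega\circ\omega^l$.

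For a block $C$, let $C^\omega_N$ be the set of all $(y_1,\dots,y_N,\tau)$, with $y_l$ affine functions and $\tau\ge0$, such that
$$\sum_{l=1}^N\omega^{N-l}(t)\,y_l(z)\ge-\tau(1+\|z\|)\qquad\text{for all }z\in C,\ t\ge1.\tag{5}$$
This is a closed convex cone. If the left-hand side is written as $u(t)^Tz+\alpha(t)$, Fenchel's duality theorem turns (5) into
$$\min_{\|w\|\le\tau}\sigma_C\big(w-u(t)\big)\le\alpha(t)+\tau\qquad\text{for all }t\ge1.$$
For the problem $(P)$ these are inequalities for the conjugates (4).

**Lemma 3.1.**

*(a) For any scale, if $(y,\tau)\in C_N^\omega$, then $y$ is lex-nonnegative on $C$.*

*(b) Under $(H)$ there is one scale $\omega$ with the following property for all $C\in\mathcal C$ and all $N$. If an $N$-tuple $y$ of affine functions is lex-nonnegative on $C$ and vanishes at a point of $C$, then $(y,\tau)\in C^\omega_N$ for some $\tau$.*

**Proof.** (a) We have $\omega^{l+1}(t)/\omega^l(t)\to\infty$. If the first nonzero entry of $y(z)$ were negative, the left-hand side of (5) would tend to $-\infty$.

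(b) On the sets $O_C$ the optimal value is zero. Apply Lemma 2.2 to countably many compact sets covering all of them, and choose $G(t)\ge1$ with $\rho(G(t))\le1/t$. Then for each $(z,M,c)\in O_C$ there is $\kappa\ge0$ such that
$$c^Th+G(t)\|Mh\|\ge-\kappa/t\qquad\text{for all }t\ge1,\ h\in Q\cap(C-z).\tag{6}$$
Define
$$\omega(t)=t^2+3t\,G(t^2).\tag{7}$$

Let $y$ be as in the statement, with $y(\bar z)=0$, and write $y_l(\bar z+h)=u_l^Th$. Let $M_l$ be the positive semidefinite square root of $\sum_{i<l}u_iu_i^T$. Lex-nonnegativity gives $(\bar z,M_l,u_l)\in O_C$ for each $l$. Choose one $\kappa$ for which (6) holds at these $N$ triples.

Fix $h\in Q\cap(C-\bar z)$ and put $s_l=\sum_{i\le l}|u_i^Th|$, with $s_0=0$. Since $\|M_lh\|\le s_{l-1}$, inequality (6) yields, for every $w\ge1$,
$$|u_l^Th|\le u_l^Th+2G(w^2)s_{l-1}+2\kappa/w^2.$$
Adding $s_{l-1}$ and multiplying by $w$, we get
$$w\,s_l-\omega(w)\,s_{l-1}\le w\,u_l^Th+2\kappa.$$
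Take $w=\omega^{N-l}(t)$ and sum over $l$. The left-hand sides telescope to $ts_N\ge0$, so
$$\sum_{l=1}^N\omega^{N-l}(t)\,u_l^Th\ge-2\kappa N.$$
For $z\in C$, apply this to $h=(z-\bar z)/\max\{1,\|z-\bar z\|\}$, which lies in $Q\cap(C-\bar z)$ by convexity. We obtain (5) with $\tau=2\kappa N(1+\|\bar z\|)$. □

The length $N$ will grow with the problem. The next step replaces the cones $C_N^\omega$ by copies of a single one. For a block $C\subseteq\mathbb R^d$ put
$$C^\sharp=C^\omega_{d+2}.$$
Let $\Lambda_N(C)$ be the set of tuples $(y_1,\dots,y_N)$ of affine functions for which there are $\tau\ge0$ and $d$-tuples $Z_1=0,Z_2,\dots,Z_{N+1}$ of affine functions with
$$(Z_l,\ y_l,\ -\zeta,\ \tau)\in C^\sharp\qquad\text{for }l=1,\dots,N\text{ and each entry }\zeta\text{ of }Z_{l+1}.\tag{8}$$

**Lemma 3.2.**

*(a) For any scale, the elements of $\Lambda_N(C)$ are lex-nonnegative on $C$.*

*(b) Under $(H)$ and with the scale of Lemma 3.1(b), $\Lambda_N(C)$ contains every $N$-tuple of affine functions that is lex-nonnegative on $C$ and vanishes at a point of $C$.*

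**Proof.** (a) By Lemma 3.1(a), the tuples $(Z_l,y_l,-\zeta)$ are lex-nonnegative on $C$, and hence so are $Z_1,\dots,Z_N$. Let $z\in C$, $l\le N$ and $y_1(z)=\dots=y_{l-1}(z)=0$. If $i<l$ and $Z_i(z)=0$, then all entries of $Z_{i+1}(z)$ are nonpositive by (8). This vector is also lex-nonnegative, so it is zero. By induction $Z_l(z)=0$, and (8) gives $y_l(z)\ge0$.

(b) Suppose that $y(\bar z)=0$. Let $Z_l$ list, in their order, those of $y_1,\dots,y_{l-1}$ that are not in the span of their predecessors, followed by zeros. There are at most $d$ of them, because all vanish at $\bar z$.

At any point, the first nonvanishing member of $y_1,\dots,y_l$ is not in the span of its predecessors. If all of them vanish there, so does $Z_{l+1}$. Hence each tuple $(Z_l,y_l,-\zeta)$ is lex-nonnegative on $C$ and vanishes at $\bar z$. Apply Lemma 3.1(b) and take the largest of the resulting numbers $\tau$. □

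Consider now a $\mathcal C$-problem. Let $d$ be the largest ambient dimension of $C_1,\dots,C_m$, and set $N=(n+1)d+1$. To the problem $(P_c)$ of minimizing $c^Tx$ over its feasible set we attach
$$(D_c)\qquad\sup\ \gamma\quad\text{subject to}\quad\begin{cases}(y^j_1,\dots,y^j_N)\in\Lambda_N(C_j),&j=1,\dots,m,\\[2pt]\sum_jy^j_l(A_jx+b_j)\equiv0,&l<N,\\[2pt]\sum_jy^j_N(A_jx+b_j)\equiv c^Tx-\gamma.\end{cases}\tag{9}$$
Each identity in $x$ stands for $n+1$ linear equations in the multipliers. With the variables of (8) included, $(D_c)$ is a linear program over at most $mNd$ copies of the closed convex cones $C_j^\sharp$. Each of these has dimension at most $(d+1)(d+2)+1$, and the data enter the coefficients affinely.

**Theorem 3.1.** *Weak duality holds between $(P_c)$ and $(D_c)$ for every scale. Under $(H)$ and with the scale of Lemma 3.1(b), if $(P_c)$ has an optimal solution, then so does $(D_c)$, and the values are equal.*

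**Proof.** For feasible $x$, the vector $(0,\dots,0,c^Tx-\gamma)$ is a sum of lex-nonnegative vectors by Lemma 3.2(a). Thus $\gamma\le c^Tx$.

Let $\bar x$ be optimal. The $m$ constraint sets have no point in common with $\{x:c^Tx<c^T\bar x\}$. By Helly's theorem, $\bar x$ remains optimal when only a suitable set of at most $n$ constraints is kept. Apply Theorem 2.1 to the product of the blocks kept, whose dimension is at most $nd$. Let $u^j_l$ be the components of the resulting vectors, with $u^j_l=0$ for the discarded constraints, and put
$$y^j_l(z)=(u^j_l)^T(z-A_j\bar x-b_j).$$
Varying one factor of the product at a time shows that $y^j$ is lex-nonnegative on $C_j$. Hence $y^j\in\Lambda_N(C_j)$ by Lemma 3.2(b). The identities in (9) hold with $\gamma=c^T\bar x$. □

**Remark 3.1.** If the blocks are cones, finiteness of the primal value $\bar v$ can replace the existence of an optimal solution. Indeed, the origin then minimizes $c^Tx-\bar vs$ subject to $A_jx+sb_j\in C_j$ and $s\ge0$. This problem has $n+1$ variables, so the preceding proof applies with the same $N$. The constraint $s\ge0$ receives multipliers $\mu_ls$ with $\mu$ lex-nonnegative. Evaluation at a feasible point with $s=1$ gives $\mu_l=0$ for $l<N$. Thus (9) holds with $\gamma=\bar v+\mu_N\ge\bar v$.

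Let $\Delta=\{\lambda\in\mathbb R^k_+:\sum_i\lambda_i=1\}$. A feasible point is weakly efficient if and only if it solves $(P_c)$ with $c=L^T\lambda$ for some $\lambda\in\Delta$, see [4, Theorem 3.1]. Theorem 3.1 therefore gives the optimality conditions.

**Theorem 3.2.** *Assume $(H)$ and use the scale of Lemma 3.1(b). A feasible $\bar x$ is weakly efficient for $(P_{\mathcal C})$ if and only if, for some $\lambda\in\Delta$, the system (9) is solvable with $c=L^T\lambda$ and $\gamma=\lambda^TL\bar x$.*

**Remark 3.2.** A point $\bar x$ is efficient if and only if it minimizes $\sum_i(Lx)_i$ under the original constraints together with $Lx\le L\bar x$. This is again a $\mathcal C$-problem, so Theorem 3.2 also characterizes all efficient solutions.

### 3.3. The vector dual

Following the pattern of [4], define
$$(D_{\mathcal C})\qquad\operatorname{v-max}\ h=(\gamma+\xi_1,\dots,\gamma+\xi_k)^T,$$
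subject to $\lambda\in\Delta$, $\lambda^T\xi=0$ and the system (9) with $c=L^T\lambda$. Apart from the equation $\lambda^T\xi=0$, which also occurs in [4], the constraints are convex.

**Theorem 3.3 (Weak Vector Duality).** *For any scale, no feasible $x$ and dual feasible value $h$ satisfy $(Lx)_i<h_i$ for all $i$.*

**Proof.** By Theorem 3.1, $\lambda^Th=\gamma\le\lambda^TLx$. □

**Theorem 3.4 (Strong Vector Duality).** *Assume $(H)$ and use the scale of Lemma 3.1(b). For every weakly efficient solution $\bar x$ of a $\mathcal C$-problem, $(D_{\mathcal C})$ has a weakly efficient solution with $h=L\bar x$.*

**Proof.** Take the multipliers of Theorem 3.2 and set $\xi_i=(L\bar x)_i-\gamma$. This dual point is feasible, and it is weakly efficient by Theorem 3.3. □

### 3.4. The characterization

An *estimator* for the box problems of a given shape is an arbitrary real function $V(\theta',t)$. It is meant to approximate $v(\theta)$ from data $\theta'$ known to within $1/t$. Its error at $\theta\in\Theta$ is
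$$e_V(\theta,t)=\sup\{|V(\theta',t)-v(\theta)|:\ \|\theta'-\theta\|<1/t\}.$$
In the estimates $O(\cdot)$ below, $t\to\infty$ and the constants may depend on $\theta$.

**Theorem 3.5.** *For a collection $\mathcal C$ as in Definition 3.1, the following statements are equivalent.*

*(i) Every block is piecewise stable.*

*(ii) For every block $C$, the set $O_C$ has a finite test.*

*(iii) There is a scale such that, for every weakly efficient solution $\bar x$ of every $\mathcal C$-problem, $(D_{\mathcal C})$ has a feasible point with $h=L\bar x$.*

*(iv) For every shape, the set of pairs (data, weakly efficient solution) has a finite test.*

*(v) For every shape, there is a finite test that characterizes the efficient solutions whenever the data satisfy Slater's condition.*

*(vi) There is one rate $\rho$ such that $v(\theta)-v_t(\theta)=O(\rho(t))$ for all feasible box problems of all shapes.*

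*(vii) There are one rate $\rho$ and, for each shape, an estimator $V$ such that $e_V(\theta,t)=O(\rho(t))$ for all $\theta\in\Theta$.*

**Proof.** (i) ⇒ (ii). The zero set of a piecewise continuous function is σ-compact.

(ii) ⇒ (iii). By Lemma 2.1, statement (ii) is $(H)$. Apply Theorem 3.4.

(iii) ⇒ (iv). By (iii) and Theorem 3.3, a point $\bar x$ is weakly efficient exactly when it is feasible and some dual feasible point has $h=L\bar x$. With the variables of (8) included, these conditions are jointly closed in the data, $\bar x$ and the multipliers.

(iv) ⇒ (v). The data of the scalar problem in Remark 3.2 depend continuously on the original data and on $\bar x$. So efficiency has a finite test, even without Slater's condition.

(v) ⇒ (ii). Minimize the vector $(Mx,-Mx,c^Tx)$ subject to $x\in C$. Slater's condition holds, and $z$ is efficient exactly when $(z,M,c)\in O_C$.

(iv) ⇒ (vi). A box problem is a scalar $\mathcal C$-problem, since $\mathbb R_+\in\mathcal C$. Hence, for each shape, the set of pairs $(\theta,x)$ with $x$ optimal is σ-compact. So is its image under $(\theta,x)\mapsto(\theta,c^Tx)$, which is the graph of $v$. A compact part of this graph projects onto a compact set on which $v$ is continuous. There are only countably many shapes, so Lemma 2.2 gives one rate for all of them.

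(vi) ⇒ (vii). Put $V(\theta',t)=v_{\sqrt t}(\theta')$. By (2), the error is $O\big(t^{-1/2}+\rho(\sqrt t)\big)$.

(vii) ⇒ (i). Fix a shape. For $j\in\mathbb N$, let $\Theta_j$ consist of those $\theta\in\Theta$ for which
$$|V(\theta',t)-V(\theta'',s)|\le j\big(\rho(t)+\rho(s)\big)$$
whenever $s,t\ge j$, $\|\theta'-\theta\|<1/t$ and $\|\theta''-\theta\|<1/s$. These sets cover $\Theta$ by (vii). They are closed, because a violation at $\theta$ is also a violation at all nearby points.

For $\theta\in\Theta_j$, take $\theta''=\theta$ and let $s\to\infty$. This gives
$$|V(\theta',t)-v(\theta)|\le j\rho(t)\qquad\text{for }t\ge j,\ \|\theta'-\theta\|<1/t.$$
Consequently, if $t\ge j$ and $\theta,\tilde\theta\in\Theta_j$ are at distance less than $1/t$, then $|v(\theta)-v(\tilde\theta)|\le2j\rho(t)$. So $v$ is piecewise continuous. The function $v_C$ is obtained from such a $v$ by a continuous substitution of data, and is therefore piecewise continuous as well. □

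The proof locates any failure in problems with a single nonlinear block.

**Corollary 3.1.** *Let $C\subseteq\mathbb R^d$ be a nonempty closed convex set that is not piecewise stable. Then optimality of linear functions on the affine sections of $C$ has no finite test. Moreover, for every rate $\rho$ and every estimator $V$ for (1) with $n=d$ and $B=C\times\mathbb R_+^{2d}$, some feasible $\theta$ satisfies*
$$\limsup_{t\to\infty}e_V(\theta,t)/\rho(t)=\infty.$$

**Proof.** Apply Theorem 3.5 to $\{C,\mathbb R_+\}$. The proof of (vii) ⇒ (i) for $C$ uses only the indicated shape. □

**Corollary 3.2.** *Suppose that all blocks are piecewise stable. Then every nonempty closed linear image of the feasible set of a $\mathcal C$-problem is piecewise stable.*

**Proof.** Let $C=T(\mathcal A)$, where $\mathcal A$ is the feasible set. Then $(z,M,c)\in O_C$ if and only if $z=T\bar x$ for some $\bar x$ that minimizes $c^TTx$ subject to $x\in\mathcal A$ and $MTx=Mz$. By (iv), this defines a σ-compact set. Now use (ii) ⇒ (i) for $\{C,\mathbb R_+\}$. □

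**Remark 3.3.** If a cone $C$ is not piecewise stable, giving up dual attainment does not help. The infimum of $c^T(x-sz)$ subject to $x\in C$, $s\ge0$, $M(x-sz)=0$ equals $0$ when $(z,M,c)\in O_C$, and $-\infty$ for all other triples with $z\in C$. Suppose that these problems had a gap-free finite-dimensional dual with jointly closed constraints and a continuous objective. The existence of a dual feasible point of value at least $-1$ would then be a finite test for $O_C$.

## 4. Special cases

By Theorem 3.5, a nonempty closed convex set $C$ is piecewise stable if and only if $O_C$ is σ-compact. We use this criterion throughout the section.

### 4.1. Definable functions and sets

We recall two facts about an o-minimal structure on the real field [7]. Every definable set is a finite union of locally closed cells. If $\Gamma(a,t)$ is a definable function, there is a definable function $G$ such that, for each $a$, $|\Gamma(a,t)|<G(t)$ for all sufficiently large $t$.

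**Theorem 4.1.** *Every nonempty closed convex set definable in an o-minimal structure is piecewise stable. For finitely many blocks definable in the same structure, the scale and the cones $C^\sharp$ can be chosen definable in it.*

**Proof.** The set $O_C$ is definable, hence σ-compact. For $a\in O_C$, the penalized values $v_s(a)$ of the corresponding box problem increase to $0$. So
$$\Gamma(a,t)=\inf\{s\ge1:v_s(a)\ge-1/t\}$$
is finite and definable. Choose a definable $G\ge1$ as above, common to the finitely many blocks. Then (6) holds with $\kappa=1$ for large $t$, and for all $t\geq1$ after enlarging $\kappa$. Formulas (7) and (5) now give a definable scale and definable cones. □

For semialgebraic blocks one can take $G(t)=t^p$ for some $p$. For blocks definable with the exponential function one can take an iterate of $\exp$, since every function definable in that structure is eventually bounded by such an iterate [7]. This includes convex quadratics, exponentials, logarithms, $p$-norms and semidefinite cones.

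### 4.2. Analytic maps and general ordering cones

**Theorem 4.2.** *Let $K\subseteq\mathbb R^m$ be a closed convex cone, and let $F:\mathbb R^n\to\mathbb R^m$ be real analytic and $K$-convex. Then $E=\operatorname{epi}_KF$ is piecewise stable if and only if $K$ is.*

**Proof.** Since $K=\{w:(0,F(0)+w)\in E\}$, necessity follows from Corollary 3.2.

Suppose that $K$ is piecewise stable, and let $N=n+m+1$. By Theorem 2.1, $(z,M,c)\in O_E$ if and only if $z\in E$ and there is a tuple $(u_l^T(\cdot-z))_{l\le N}$, lex-nonnegative on $E$, such that $u_1,\dots,u_{N-1}$ and $u_N-c$ lie in the range of $M^T$. It therefore suffices to show that lex-nonnegativity defines a σ-compact set of $(z,u_1,\dots,u_N)$.

Write $z=(\bar x,F(\bar x)+\bar w)$ and $u_l=(p_l,\beta_l)$. At the point $(x,F(x)+w)$ the $l$-th function has the value
$$\beta_l^T(w-\bar w)+\psi_l(x),\qquad\text{where}\quad\psi_l(x)=p_l^T(x-\bar x)+\beta_l^T(F(x)-F(\bar x)).$$
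Since $x\in\mathbb R^n$ and $w\in K$ vary independently, the condition splits into two parts.

The first part is that $(\beta_l^T(\cdot-\bar w))_l$ be lex-nonnegative on $K$. This means $(\bar w,\sum_{i<l}\beta_i\beta_i^T,\beta_l)\in O_K$ for all $l$, which is a σ-compact condition. Assume that it holds. Then $(\beta_l^Tw)_l$ is lex-nonnegative for $w\in K$. By $K$-convexity of $F$, the function $\psi_l$ is convex on every affine set on which $\psi_1,\dots,\psi_{l-1}$ vanish.

The second part is that $(\psi_l)_l$ be lex-nonnegative on $\mathbb R^n$. The zero set of a nonnegative convex analytic function on an affine set is affine, because it is convex and contains the line through any two of its points. Hence the second part holds if and only if there are subspaces $\mathbb R^n=V_0\supseteq V_1\supseteq\dots\supseteq V_N$ and $j\in\mathbb N$ such that, for every $l$,

- $\psi_l\ge0$ on $\bar x+V_{l-1}$ and $\psi_l=0$ on $\bar x+V_l$;
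- $\psi_l(\bar x+h)\ge1/j$ for all unit vectors $h\in V_{l-1}\cap V_l^\perp$.

For fixed $j$ and fixed dimensions these conditions are closed, and the chains of subspaces form a compact space. The resulting set is σ-compact. □

Consequently, suppose that $g$, the $F_i$ and the $f_i$ in $(P)$ are everywhere finite and real analytic. Then the collection formed by the sets in (3) and $\mathbb R_+$ has the properties of Theorem 3.5 if and only if $X,K,K_1,\dots,K_k$ are piecewise stable.

### 4.3. Planar sets and functions of one variable

A set is *scattered* if each of its nonempty subsets has an isolated point. We use the classical fact that a countable subset of a Euclidean space is scattered if and only if it is a $G_\delta$ set [10].

For a nonempty closed convex $C\subseteq\mathbb R^2$, let $U$ be the set of unit outer normals at points of $C$. Let $E\subseteq U$ be the countable set of those normals whose supporting line meets $C$ in more than one point.

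**Theorem 4.3.** *The set $C\subseteq\mathbb R^2$ is piecewise stable if and only if $E$ is scattered. In particular, the epigraph of a proper lower semicontinuous convex function $f$ on $\mathbb R$ is piecewise stable if and only if the set $S(f)$ of slopes of its nondegenerate affine pieces is scattered.*

**Proof.** Suppose that $O_C$ is σ-compact. Let $u'$ denote the rotation of $u$ by a right angle. A unit vector $u$ lies in $U\setminus E$ exactly when it is an outer normal at some $z\in C$ for which both triples $(z,uu^T,\pm u')$ belong to $O_C$. Thus $U\setminus E$ is σ-compact.

The set $U$ lies between the traces on the unit circle of $\operatorname{ri}(\operatorname{dom}\sigma_C)$ and of $\operatorname{dom}\sigma_C$, which differ by at most two points. So $U$ is a $G_\delta$ set. It follows that $E$ is a $G_\delta$ set, hence scattered.

Conversely, let $E$ be scattered, so that its complement is σ-compact. Put
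$$\Omega=\{(z,h):\ z\in C,\ \|h\|=1,\ z+th\notin C\text{ for all }t>0\}.$$
By separation, $(z,h)\in\Omega$ if and only if there is a unit outer normal $u$ at $z$ satisfying one of the following:

- $u^Th>0$;
- $u^Th=0$ and $u\notin E$;
- $u^Th=0$, $u\in E$, and $z$ is the endpoint of the corresponding edge in the direction $h$.

The first two cases give σ-compact sets and the third a countable set. Hence $\Omega$ is σ-compact.

Now split $O_C$ according to the rank of $M$. For rank $0$ the condition is closed, and for rank $2$ it is just $z\in C$. For rank $1$ it requires a unit vector $h\in\ker M$ such that either $c^Th=0$, or $c^Th<0$ and $(z,h)\in\Omega$. Thus $O_C$ is σ-compact.

For $C=\operatorname{epi}f$, the set $E$ is a homeomorphic copy of $S(f)$ together with at most two further points. □

**Example 4.1.** Let $f$ be a $C^\infty$ convex function on $\mathbb R$ whose second derivative is positive exactly on the gaps of even generation of the Cantor set. Each gap of odd generation is approached by other such gaps, with gaps of even generation in between. The slopes of $f$ on the odd gaps therefore form a set without isolated points, and $S(f)$ is not scattered.

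Already the one-variable problems
$$\min\{cx:\ f(x)\le ax+b\}$$
have no finite test for optimality. Indeed, with $a=f'(\bar x)$ and $b=f(\bar x)-a\bar x$, the point $\bar x$ is optimal for both $c=1$ and $c=-1$ exactly when $a\notin S(f)$. A finite test would make $f'(\mathbb R)\setminus S(f)$ σ-compact. As $f'(\mathbb R)$ is an interval, $S(f)$ would be a $G_\delta$ set.

The same argument excludes a finite test for efficiency in the unconstrained smooth problems
$$\operatorname*{v-min}_{x\in\mathbb R}\ (f(x)-ax,\ cx)^T,$$
although their weakly efficient solutions are characterized by the conditions of [4]. On the other hand, $f^*$ has no affine pieces, so its epigraph is piecewise stable. Thus the property is not preserved by conjugation.

## 5. Conclusions

For problems assembled from a finite or countable collection of closed convex sets, the constraint qualification can be removed from a finite closed system of optimality conditions exactly when each set is piecewise stable. In that case one closed convex cone per set yields a dual of polynomial size, with strong duality at all weakly efficient solutions, and a test for all efficient ones. Otherwise no finite test exists, and every method for recovering optimal values from inexact data converges arbitrarily slowly on some instances. Nonclosed ordering cones, and the choice of computationally convenient dual cones, are not treated here.
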